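# Beyond product distributions: approximately optimal sampling of graph paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the means of $N$ normal variables placed on the nodes of a directed acyclic graph, when a sample reveals only the sum along one path. Hallak and Mannor showed that the error of a product distribution on the paths can be computed in polynomial time, and asked how far such distributions are from optimal. We show that their worst-case loss is a factor of $N$, up to logarithms. We then give a deterministic polynomial-time algorithm that comes within a factor $O((N\log^2N)^{1/3})$ of the best distribution on paths. We also show that every constant factor is NP-hard to achieve.

## 1. Introduction

A probe sent through a network is delayed at every node it visits, and the sender sees only the total delay. How well the individual delays can be estimated depends on how often each route is used. Choosing these frequencies is a convex problem, but it has one variable for each of exponentially many routes. Hallak and Mannor [9] formulated it as follows.

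**Problem 1.** Let $G$ be a simple directed acyclic graph (DAG) with source $s$, drain $t$, $N\ge2$ inner nodes and a set $E$ of $m$ edges. Every node and edge lies on an $s$–$t$ path, and there is no edge $s\to t$. Identify a path with the indicator $x\in\{0,1\}^N$ of its $|x|$ inner nodes, and let $X$ be the set of paths. Sampling $x$ returns $w^\top x$, where $w\sim\mathcal N(\mu,I)$ and $\mu$ is unknown. Find a distribution $p$ on $X$, called a *design*, that minimizes the estimation error
$$\operatorname{tr}M(p)^{-1},\qquad M(p)=\sum_{x\in X}\frac{p(x)}{|x|}\,xx^\top .$$
The minimum is denoted by $\mathrm{OPT}$.

The graph is *identifiable* if $U=\operatorname{span}X$ equals $\mathbb R^N$. Otherwise, inverses and eigenvalues are taken on $U$. A design whose matrix is singular on $U$ has infinite error.

In a *product distribution*, the probe leaves each node according to a fixed exit distribution, regardless of its past. The main theorem of [9] (Theorem 18 there) computes $M(p)$ for such distributions by dynamic programming. It leads to a local search with no guarantee on the error. The next example shows what a probe without memory can miss.

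**Example 2.** Number the nodes $s=0,1,\dots,N,N+1=t$. Take all edges $i\to i+1$ and $i\to i+3$, and the edge $0\to2$. Skipping a pair of nodes reveals $\mu_i+\mu_{i+1}$, and $\mu_v$ is an alternating sum of about $v$ such quantities. If the skips are decided independently, the errors in this sum accumulate. If one coin decides a whole block of skips, the sum over that block is measured directly.

We prove three results.

* The best product distribution is always within $O(N)$ of $\mathrm{OPT}$, and in Example 2 it loses $\Omega(N/\log^2N)$ (Theorem 6). Up to logarithms, this answers a question of [9].
* On every DAG, a design within $O((N\log^2N)^{1/3})$ of $\mathrm{OPT}$ can be computed in deterministic polynomial time (Theorem 11). This is the main result. By the first result, no method that outputs product distributions can match it.
* Approximating $\mathrm{OPT}$ within any constant is NP-hard, and approximating it within $2^{(\log N)^{1-\varepsilon}}$ is quasi-NP-hard (Theorem 13).

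Section 2 reviews earlier work and Section 3 introduces a relaxation of Problem 1. Section 4 analyzes product distributions, Section 5 presents the algorithm, and Section 6 proves hardness. Sections 7 and 8 treat delays on edges and exploration in bandits. Section 9 lists what remains open.

## 2. Previous work

Problem 1 is an A-optimal design problem [15], and it is a semidefinite program when $X$ is listed explicitly. For implicit sets, Pillai et al. [14] study D-optimal design through the *pricing problem* of maximizing a positive semidefinite form over $X$, and obtain guarantees for the cube. With a linear optimization oracle, Brieden et al. [3] maximize a Euclidean norm within $O(\sqrt{N/\log N})$, and show that this is optimal in the oracle model. This gives a factor $O(N/\log N)$ for pricing. We know of no published result that yields a better guarantee for Problem 1.

Mutný, Janik and Krause [11] design experiments in Markov chains. In their model each visited state gives its own observation, so the information matrix is linear in the visit frequencies. Here it depends on pairs of nodes. Bansal and Xu [2] prove hardness of discrete A- and E-design under partition constraints, whereas our hardness result concerns the continuous problem.

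Several of our tools are borrowed. The relaxation is a first-level lift in the sense of Lovász and Schrijver [10]. The heat-flow and entropy argument in Lemma 7 adapts the approach of Gurel-Gurevich, Nachmias and Sachdeva [8] to the localization of electrical flows, a phenomenon established by Schild, Rao and Srivastava [17]. Scaling a random sign vector into a feasible set follows Nemirovski, Roos and Terlaky [12], and the outer loop is the matrix multiplicative weights method [1]. Charikar, Hajiaghayi and Karloff [4] obtained the exponent $1/3$ for label cover, also by taking the best of several solutions. Dyadic blocks are a familiar way to estimate prefix sums [5], and the symmetric coloring game of Section 6 comes from Feige et al. [6].

## 3. The relaxed problem

Let $\chi(x)\in\{0,1\}^E$ indicate the edges of the path $x$. A *flow* is a vector $y\in\mathbb R_+^E$ that is conserved at the inner nodes, and $\operatorname{val}(y)$ is the amount leaving $s$. In polynomial time, a flow can be decomposed into at most $m$ paths with nonnegative coefficients summing to $\operatorname{val}(y)$. Let $(By)_v$ be the amount entering the inner node $v$, so that $B\chi(x)=x$.

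It will be useful to allow other noise levels. Fix $c\in\mathbb Z_+^E$ such that $c(x):=c^\top\chi(x)\ge1$ for all paths, let $L=\max_xc(x)$, and put
$$M(p)=\sum_x\frac{p(x)}{c(x)}\,xx^\top .$$
Problem 1 is the *standard case*, in which $c$ indicates the edges entering inner nodes. There $c(x)=|x|$ and $L\le N$. In general, running times are polynomial in the input size and $L$.

**Definition 3.** The polytope $\mathcal R$ consists of the families $(f^\ell,Z^\ell)_{\ell=1}^L$ of flows $f^\ell$ and symmetric $E\times E$ matrices $Z^\ell$ such that:

1. $c^\top f^\ell=\ell\operatorname{val}(f^\ell)$ for every $\ell$, and $\sum_\ell c^\top f^\ell=1$;
2. every column $Z^\ell_e$ is a flow with $\operatorname{val}(Z^\ell_e)=f^\ell_e$ and $c^\top Z^\ell_e=\ell f^\ell_e$.

The matrix of such a point is $Y=\sum_\ell BZ^\ell B^\top$.

The columns of $Y$ lie in $U$. If $f^\ell_e=0$, then row and column $e$ of $Z^\ell$ vanish.

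**Proposition 4.** *Every $M(p)$ is the matrix of a point of $\mathcal R$. A rational point of $\mathcal R$ whose matrix is positive definite on $U$ and satisfies $\operatorname{tr}Y^{-1}\le2\,\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* For the first claim take
$$f^\ell=\frac1\ell\sum_{c(x)=\ell}p(x)\chi(x),\qquad Z^\ell=\frac1\ell\sum_{c(x)=\ell}p(x)\chi(x)\chi(x)^\top.\tag{1}$$

Since $\operatorname{tr}M(p)\le N$, we have $\mathrm{OPT}\ge1/N$. Now choose paths forming a basis of $U$. The sum of their matrices $xx^\top$ has trace at most $N^2$, and the product of its nonzero eigenvalues is a positive integer. Each of these eigenvalues is therefore at least $N^{-2(N-1)}$, so $\mathrm{OPT}\le LN^{2N}$.

Put $\epsilon=1/(3LN^{2N})$. Let $\psi(a)=1/a$ for $a\ge\epsilon$, and continue $\psi$ by its tangent line for $a<\epsilon$. The function $\operatorname{tr}\psi(Y|_U)$ is convex, and its Lipschitz constant has polynomial bit length. The ellipsoid method [7] minimizes it over the rational polytope $\mathcal R$ within additive error $1/N$. The value found is at most $2\,\mathrm{OPT}<1/\epsilon$. As $\psi>0$, every eigenvalue of $Y|_U$ exceeds $\epsilon$, and the value equals $\operatorname{tr}Y^{-1}$. ∎

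## 4. Product distributions

A nonzero flow $f$ defines a product distribution $q_f$: leave each node along the edge $e$ with probability $\alpha_e$ proportional to $f_e$. At nodes without flow, choose $\alpha$ arbitrarily. Then $e$ is used with probability $f_e/\operatorname{val}(f)$. Put
$$F(f)=\operatorname{val}(f)\,\mathbb E_{q_f}[xx^\top].$$

We express this matrix through a Laplacian. The *split graph* has $n=2N+1$ vertices: two copies $v^-,v^+$ of each inner node, and one vertex $o=s^+=t^-$. The edge $e=(u,v)$ joins $u^+$ to $v^-$. Define
$$(D\varphi)_e=\varphi(v^-)-\varphi(u^+),\qquad\Lambda=D^\top\operatorname{diag}(f)D .$$
Let $J$ be the $n\times N$ matrix with columns $\mathbf 1_{v^-}-\mathbf 1_{v^+}$. Then $D^\top\chi(x)=Jx$, so $D^\top y=JBy$ for every flow $y$. The next lemma is the usual martingale decomposition of a sum along a Markov chain.

**Lemma 5.** *There is a matrix $\Phi$, computable from $f$ in polynomial time, with $J^\top\Phi=I$ and $F(f)=\Phi^\top\Lambda\Phi$. In particular, for $a=D\Phi\mu$ and every flow $y$,*
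$$\mu^\top By=a^\top y,\qquad\mu^\top F(f)\mu=\sum_ef_ea_e^2.\tag{2}$$

*Proof.* Define $\varphi=\Phi\mu$ in reverse topological order by
$$\varphi(o)=0,\qquad\varphi(v^+)=\sum_{e=(v,u)}\alpha_e\varphi(u^-),\qquad\varphi(v^-)=\mu_v+\varphi(v^+).$$
Then $J^\top\varphi=\mu$, and so $a^\top y=\varphi^\top JBy=\mu^\top By$. Thus $\mu^\top x$ is the sum of $a_e$ along $x$. Under $q_f$, every term after the first has mean zero given the earlier edges. The terms are therefore orthogonal, which gives the second identity. ∎

**Theorem 6.** *Consider the standard case.*

*(a) A product distribution with error at most $4L\cdot\mathrm{OPT}$ can be computed in polynomial time.*

*(b) For even $N\geq 4$, the graph of Example 2 is identifiable, and every product distribution on it has error $\Omega(N/\log^2N)\cdot\mathrm{OPT}$.*

*Proof.* (a) Take the point of Proposition 4, and apply Lemma 5 to $f=\sum_\ell\ell f^\ell$, which has value $1$. The matrix $Z^\ell$ is symmetric and nonnegative, and its column $e$ sums to $(\ell+1)f^\ell_e$. Hence
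$$\mu^\top Y\mu=\sum_\ell a^\top Z^\ell a\le\sum_\ell(\ell+1)\sum_ef^\ell_ea_e^2\le2\mu^\top F(f)\mu\le2L\,\mu^\top M(q_f)\mu .$$

(b) Let $d_0=\mathbf 1_1$ and $d_i=\mathbf 1_i+\mathbf 1_{i+1}$ for $1\le i<N$. The paths are the vectors $\mathbf 1-\sum_{i\in\mathcal I}d_i$, where the elements of $\mathcal I\subseteq\{0,\dots,N-1\}$ are at least $3$ apart. The graph is identifiable because
$$\mathbf 1_v=\sum_{i<v}(-1)^{v-1-i}d_i.\tag{3}$$

Fix a product distribution $q$ with exit probabilities $\alpha$. Let $\nu_v=(-1)^v\min(v,N+1-v)$, and let $b_e$ be the sum of $\nu$ over the nodes skipped by $e$. Then $\mathbf 1^\top\nu=0$ and $|b_e|\le1$. Put $\bar b_v=\sum_{e\text{ leaves }v}\alpha_eb_e$ and $\mu=\nu+\bar b$. If $e(v)$ is the edge by which $x$ leaves $v$, then
$$\mu^\top x=-b_{e(s)}-\sum_{v\in x}\bigl(b_{e(v)}-\bar b_v\bigr).$$
These terms are orthogonal under $q$, so $\mathbb E_q(\mu^\top x)^2\le N+1$. Every path has at least $(N-2)/3$ inner nodes, so $\mu^\top M(q)\mu=O(1)$. Since $\|\mu\|^2=\Omega(N^3)$, the error of $q$ is $\Omega(N^3)$.

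For a better design $p$, let $h=\lceil\log_2N\rceil+1$. Choose $j\in\{0,\dots,h-1\}$ and $r\in\{0,1,2,3\}$ uniformly. Cut $\{0,\dots,N-1\}$ into consecutive blocks of length $2^j$, the last possibly shorter. For each block, an independent fair coin decides whether its elements congruent to $r$ modulo $4$ all enter $\mathcal I$.

For each triple $(j,r,\text{block})$, let $g$ be the sum of $d_i$ over these elements. The variance due to the coins gives
$$\mathbb E_p(\mu^\top x)^2\ge\frac1{16h}\sum_g(\mu^\top g)^2\quad\text{for every }\mu .$$
By (3) and the binary expansion of $v$, the vector $\mathbf 1_v$ is a signed sum of at most $4h$ of the vectors $g$. Therefore
$$\mu_v^2\le64h^2\,\mathbb E_p(\mu^\top x)^2\le64h^2N\,\mu^\top M(p)\mu.\tag{4}$$
This says that $(M(p)^{-1})_{vv}\le64h^2N$, so $\mathrm{OPT}=O(N^2\log^2N)$. ∎

## 5. Graph paths with correlated choices

We now turn any point of $\mathcal R$ with $Y\succeq0$ into a design. A product distribution will account for all of $Y$ except a part of low rank, and perturbed flows will account for that part. Throughout this section,
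$$f=\sum_\ell f^\ell,\qquad T=2n\ln n,\qquad k=\lceil\log_2(2mN)\rceil,\qquad\rho=3(kT)^{1/3}.$$
Since $m=O(N^2)$, we have $\rho=O((N\log^2N)^{1/3})$.

### 5.1. What a product distribution misses

**Lemma 7.** *Suppose $Y\succeq0$. For every $\lambda>0$ we can write $Y=Y_1+Y_2$, where $0\preceq Y_1\preceq\lambda F(f)$, $Y_2\succeq0$ and $\operatorname{rank}Y_2\le T/\lambda$.*

*Proof.* Let $Z=\sum_\ell Z^\ell$ and $W=D^\top ZD$. The rows and columns of $Z$ are flows, so $W=JYJ^\top\succeq0$. Also, $W$ vanishes on $\ker\Lambda$, because $Z$ is supported on edges with $f_e>0$. Writing $\Lambda^\dagger$ for the pseudoinverse, we get
$$\operatorname{tr}(\Lambda^\dagger W)=2\sum_z\int_0^\infty(e^{-\tau\Lambda}\mathbf 1_z)^\top W(e^{-\tau\Lambda}\mathbf 1_z)\,d\tau,\tag{5}$$
where $z$ runs over the vertices of the split graph.

Fix $z$ and $\tau>0$, and put $h=e^{-\tau\Lambda}\mathbf 1_z$. This is a probability vector. It is positive exactly on the component of $z$ formed by edges with $f_e>0$. Let $a=Dh$, and let $\beta_e$ be the sum of $h$ over the two ends of $e$.

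Each vertex of the split graph meets at most two edges of a path, so $\beta^\top\chi(x)\le2$. The column $Z_e$ is a flow of value $f_e$, so $\beta^\top Z_e\le2f_e$. Edges with $f_e=0$ or $\beta_e=0$ contribute nothing to $a^\top Za$ and are omitted below. From $2a_ea_{e'}\le a_e^2\beta_{e'}/\beta_e+a_{e'}^2\beta_e/\beta_{e'}$ we obtain
$$h^\top Wh=a^\top Za\le\sum_e\frac{a_e^2}{\beta_e}\,\beta^\top Z_e\le2\sum_ef_e\frac{a_e^2}{\beta_e}\le\sum_ef_e(Dh)_e(D\ln h)_e .$$
The last step uses $2(u-v)^2/(u+v)\le(u-v)(\ln u-\ln v)$ for $u,v>0$.

The right side is the derivative in $\tau$ of the entropy $-\sum_uh_u\ln h_u$. The entropy starts at $0$ and never exceeds $\ln n$. Hence (5) is at most $T$.

Thus $S=(\Lambda^\dagger)^{1/2}W(\Lambda^\dagger)^{1/2}$ is positive semidefinite with trace at most $T$. Put $\Xi=\Lambda^{1/2}\Phi$. By Lemma 5,
$$Y=\Phi^\top W\Phi=\Xi^\top S\,\Xi,\qquad F(f)=\Xi^\top\Xi .$$
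Split $S$ into its spectral parts with eigenvalues at most $\lambda$ and above $\lambda$. The second part has rank at most $T/\lambda$. ∎

### 5.2. Finding one informative path

**Lemma 8.** *Given a nonzero rational $N\times N$ matrix $\Theta$ and vectors $w_e\in\mathbb Q^N$ for $e\in E$, one can find in polynomial time $\xi\in\{\pm1\}^N$ with*
$$\|\Theta\xi\|^2\ge\tfrac12\|\Theta\|_F^2,\qquad|w_e^\top\xi|\le\sqrt{2k}\,\|w_e\|\quad\text{for all }e .$$

*Proof.* Discard the zero vectors and set
$$\Psi(\xi)=\frac{\|\Theta\xi\|^2}{\|\Theta\|_F^2}-N\sum_e\left(\frac{(w_e^\top\xi)^2}{2k\|w_e\|^2}\right)^k .$$
For uniform signs, $\mathbb E(w^\top\xi)^{2k}\le(2k-1)!!\,\|w\|^{2k}\le k^k\|w\|^{2k}$. So $\mathbb E\Psi\ge1-Nm2^{-k}\ge\frac12$.

Conditional moments of $w^\top\xi$ can be computed by adding one coordinate at a time and using the binomial formula. We can therefore fix the signs one by one without decreasing the conditional expectation, and reach $\Psi(\xi)\ge\frac12$. The first term of $\Psi$ is then at least $\frac12$. It is always at most $N$, so every summand of the sum over $e$ is less than $1$. ∎

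For a matrix $A$, call $\|Ax\|^2/c(x)$ the *score* of the path $x$.

**Lemma 9.** *Let $A$ be a rational $N\times N$ matrix. In polynomial time one can find:*

*(a) given a nonzero rational flow $y$, a path of score at least $\operatorname{tr}(AF(y)A^\top)/c^\top y$;*

*(b) given a rational point of $\mathcal R$ with $Y\succeq0$, a path of score at least $\operatorname{tr}(AYA^\top)/\rho$.*

*Proof.* (a) If $\theta$ is the stated bound, then $\|Ax\|^2-\theta c(x)$ has mean zero under $q_y$. Given a prefix of the path, the probabilities of visiting an edge or a pair of nodes are computed by dynamic programming, as in [9]. Extend the prefix edge by edge, keeping the conditional mean nonnegative.

(b) Let $\Theta^\ell=ABZ^\ell B^\top A^\top$ and $\Theta=\sum_\ell\Theta^\ell=AYA^\top$. For each $\ell$ with $\Theta^\ell\ne0$, apply Lemma 8 to $\Theta^\ell$ and $w_e=ABZ^\ell_e$. With the resulting $\xi$, put
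$$g=Z^\ell B^\top A^\top\xi,\qquad\theta=\max_{e:\,f^\ell_e>0}\frac{|g_e|}{f^\ell_e},\qquad y_\pm=\theta f^\ell\pm g .$$
The vector $g$ is a linear combination of the columns of $Z^\ell$, and it vanishes wherever $f^\ell$ does. Hence $y_\pm$ are flows with $c^\top y_\pm=\ell\operatorname{val}(y_\pm)$.

Decompose all the flows $Z^\ell_e$ and $y_\pm$ into paths, and add the path given by (a) for $f$. Return the path of largest score in this list, and call its score $R$. Since $c^\top f=1$,
$$\operatorname{tr}(AF(f)A^\top)\le R.\tag{6}$$
For each decomposed flow $y=\sum_i\gamma_i\chi(x_i)$ belonging to the index $\ell$, Cauchy–Schwarz gives
$$\|ABy\|\le\sum_i\gamma_i\sqrt{Rc(x_i)}\le\sqrt{R\operatorname{val}(y)\,c^\top y}=\sqrt{R\ell}\,\operatorname{val}(y).\tag{7}$$

We use (7) twice. For the columns it gives $\|w_e\|\le\sqrt{R\ell}\,f^\ell_e$. As $g_e=w_e^\top\xi$, it follows that $\theta\le\sqrt{2kR\ell}$. For $y_\pm$ it then gives
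$$\|\Theta^\ell\xi\|=\tfrac12\|AB(y_+-y_-)\|\le\sqrt{R\ell}\;\theta\operatorname{val}(f^\ell)\le\sqrt{2k}\,R\,c^\top f^\ell .$$
By the choice of $\xi$, we have $\|\Theta^\ell\|_F\le2\sqrt k\,R\,c^\top f^\ell$. Summing over $\ell$,
$$\|\Theta\|_F\le2\sqrt k\,R.\tag{8}$$

Finally, apply Lemma 7 with $\lambda=(kT)^{1/3}$. By (6), $\operatorname{tr}(AY_1A^\top)\le\lambda R$. The matrix $AY_2A^\top$ lies between $0$ and $\Theta$ and has rank at most $T/\lambda$, so its trace is at most $\sqrt{T/\lambda}\,\|\Theta\|_F$. By (8),
$$\operatorname{tr}\Theta\le\bigl(\lambda+2\sqrt{kT/\lambda}\bigr)R=\rho R .\qquad∎$$

### 5.3. The algorithm

Let $f_0$ be the average of $m$ paths, one through each edge, and put
$$Y'=Y+F(f_0)/L,\qquad\omega=(N+1)mL,\qquad\rho'=2(\rho+1).$$
Every entry of $f_0$ is at least $1/m$. By (2) and Cauchy–Schwarz, $xx^\top\preceq(N+1)mF(f_0)\preceq\omega Y'$ for every path. So $Y'$ is positive definite on $U$, and $u_x=Y'^{-1/2}x/\sqrt{c(x)}$ satisfies $\|u_x\|^2\le\omega$. The operators $S_j$ and $Q$ below act on $U$.

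> **Algorithm 1** (Round_Paths). *Input:* a rational point of $\mathcal R$ with $Y\succeq0$.
>
> 1. Set $S_0=0$ and $j=0$.
> 2. Let $Q=Y'^{-1/2}e^{-S_j}Y'^{-1/2}$. Compute a rational $A$ with $Q/2\preceq A^\top A\preceq Q$ as forms on $U$.
> 3. Run Lemma 9(a) on $f_0$ and Lemma 9(b) on the input. Let $x_j$ be the path with the larger score.
> 4. Set $S_{j+1}=S_j+u_{x_j}u_{x_j}^\top/\omega$ and increase $j$ by one. Return to step 2 while $j<4\omega\rho'\ln N$.
> 5. Output the uniform distribution $p$ on the list $x_0,\dots,x_{j-1}$.

**Theorem 10.** *Algorithm 1 runs in deterministic polynomial time, and its output satisfies*
$$M(p)\succeq\frac{Y}{8(\rho+1)} .$$

*Proof.* There are polynomially many iterations. Since $Y'$ is rational and $0\preceq S_j\preceq jI$, the eigenvalues of $Q$ have polynomially bounded logarithms. So step 2 needs only polynomially many bits.

As $c^\top f_0\le L$, Lemma 9 shows that $x_j$ has score at least $\operatorname{tr}(AY'A^\top)/(\rho+1)$. Hence
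$$u_{x_j}^\top e^{-S_j}u_{x_j}\ge\frac{\operatorname{tr}(QY')}{\rho'}=\frac{\operatorname{tr}e^{-S_j}}{\rho'} .$$
For $0\preceq P\preceq I$ we have $e^{-P}\preceq I-P/2$. Together with the Golden–Thompson inequality $\operatorname{tr}e^{-S-P}\le\operatorname{tr}(e^{-S}e^{-P})$, this gives
$$\operatorname{tr}e^{-S_{j+1}}\le\Bigl(1-\frac1{2\omega\rho'}\Bigr)\operatorname{tr}e^{-S_j}.$$
At termination, therefore,
$$\lambda_{\min}(S_j)\ge\frac{j}{2\omega\rho'}-\ln N\ge\frac j{4\omega\rho'} .$$
Since $Y'^{-1/2}M(p)Y'^{-1/2}=\omega S_j/j$, we conclude that $M(p)\succeq Y'/(4\rho')\succeq Y/(8(\rho+1))$. ∎

**Theorem 11.** *For every DAG, a deterministic polynomial-time algorithm outputs an explicit design $p$ with*
$$\operatorname{tr}M(p)^{-1}\le16(\rho+1)\,\mathrm{OPT}=O\bigl((N\log^2N)^{1/3}\bigr)\cdot\mathrm{OPT}.$$

*Proof.* Run Algorithm 1 on the point of Proposition 4 and apply Theorem 10. ∎

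The exponent in Theorem 10 cannot be lowered, even with unlimited computation.

**Proposition 12.** *For infinitely many $N$ there are a DAG, in the standard case, and a point of $\mathcal R$ with $Y\succeq0$, such that $M(p)\succeq Y/\sigma$ with $\sigma>0$ implies $\sigma=\Omega(N^{1/3}/\log N)$.*

*Proof.* Let $q$ be large. Take $L=q^2$ layers of $2q$ nodes, with all edges between consecutive layers, so that $N=2q^3$. Let $r=\lceil10q^2\ln N\rceil$. Pair the nodes of each layer, and give each pair two opposite vectors in $\{\pm1\}^r$, uniformly and independently. Let $A$ be the $r\times N$ matrix with these columns $a_v$.

If $u\ne v$ are not paired, Hoeffding's inequality gives $\Pr(|a_u^\top a_v|>r/q)\le2N^{-5}$. For a fixed path, comparison with Gaussian moments gives $\mathbb E\exp(\|Ax\|^2/(4L))\le2^{r/2}$, and there are at most $e^r$ paths. We can thus fix $A$ so that all these inner products are at most $r/q$ in absolute value, and $\|Ax\|^2\le8Lr$ for all paths. Then $\operatorname{tr}(AM(p)A^\top)\le8r$ for every design.

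Let $\gamma=q/(6r)$ and consider the signed measure
$$\tilde p(x)=(2q)^{-L}\Bigl(1+\gamma\sum_{\{u,v\}\subseteq x}a_u^\top a_v\Bigr).$$
The vectors of each layer sum to zero. So $\tilde p$ has mass $1$, and its marginal on four layers retains only six pair terms and is nonnegative. Substituting $\tilde p$ in (1) gives a point of $\mathcal R$: the equations hold by linearity, and each entry involves at most four layers.

If $A_i$ consists of the columns of layer $i$, then
$$4q^2L\,Y=\mathbf 1\mathbf 1^\top+\gamma A^\top A+\bigoplus_i\bigl(2qI-\mathbf 1\mathbf 1^\top-\gamma A_i^\top A_i\bigr).$$
Each block is positive semidefinite, because $A_i\mathbf 1=0$ and $\|A_i^\top A_i\|\le4r$. Hence $Y\succeq\gamma A^\top A/(4q^4)$. Since $\|AA^\top\|_F^2\ge(Nr)^2/r$, we get $\operatorname{tr}(AYA^\top)\ge q^3/6$. Therefore $\sigma\ge q^3/(48r)$. ∎

## 6. Hardness of the unconstrained problem

Given a 5-regular graph on $n_0$ vertices, consider the following game. The left player receives a uniformly random $r$-tuple of edges and colors each edge properly with three colors, in one of $6^r$ ways. The right player receives a random endpoint of each edge and colors these vertices, in one of $3^r$ ways. They win if they agree. There are $P=(5n_0)^r$ equally likely question pairs. A left question occurs in $2^r$ of them, and a right question in $d=5^r$.

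For some $\epsilon_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic [6]. Call the latter graphs *far*. For far graphs, the game with $r=1$ has value at most $1-\epsilon_0/2$. By Raz's parallel repetition theorem [16], its value for every $r$ is then at most $2^{-\eta r}$, for a constant $\eta\in(0,1]$.

**Theorem 13.** *On identifiable DAGs, it is NP-hard to approximate the value $\mathrm{OPT}$ of Problem 1 within any constant factor. For every $\varepsilon\in(0,1)$, no polynomial-time algorithm approximates it within $2^{(\log N)^{1-\varepsilon}}$, unless NP has quasi-polynomial-time algorithms.*

*Proof.* **An auxiliary graph.** Let $\kappa=2^{\lfloor\eta r\rfloor}$. A *cell* consists of a round in $\{1,\dots,\kappa\}$, a question pair and a left answer. Its *type* is the right question together with the right answer that agrees. There are $W=(3n_0)^r$ types, each with $b=\kappa d2^r$ cells. The total number of cells is $C=Wb=\kappa P6^r$.

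List the pairs (round, left question), round by round. For each such pair and each left answer, join the corresponding $2^r$ cells in a directed chain. Join the end of every chain to the start of every chain of the next pair. This defines a DAG $H$ whose maximal paths have $\kappa P$ cells.

If the graph is 3-colorable, fix a proper coloring, permute its colors uniformly and independently in each of the $r$ coordinates, and answer accordingly. This gives a random maximal path $\pi$ in $H$ such that
$$\Pr(\text{a given cell is on }\pi)=6^{-r},\qquad\Pr(\text{a given type occurs on }\pi)=3^{-r}.\tag{9}$$

If the graph is far, then every directed path in $H$, having $n_i$ cells of type $i$, satisfies
$$\sum_in_i^2\le3d\sum_in_i.\tag{10}$$
Indeed, a full round specifies a strategy for the left player. Let the right player give the most frequent answer to each question. They win on at most $P/\kappa$ pairs, so the counts within a round, or within part of one, have sum of squares at most $dP/\kappa$. If the path meets $j\le\kappa$ rounds, the triangle inequality gives $\sum n_i^2\le j^2dP/\kappa\le jdP$. For $j\ge3$ we have $\sum n_i\ge(j-2)P\ge jP/3$. For $j\le2$ every $n_i$ is at most $2d$. In both cases (10) follows.

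**The instance.** Let $K=b^2C$ and $\ell=b(K+1)-1$. For each type $i$, create *posts* $z_{i,0},\dots,z_{i,\ell}$ and *forks* $y_{i,1},\dots,y_{i,\ell}$, with the edges
$$s\to z_{i,0},\qquad s\to y_{i,j},\qquad y_{i,j}\to z_{i,j-1},\qquad y_{i,j}\to z_{i,j},\qquad z_{i,j}\to t .$$
Cut the posts into $b$ consecutive groups of size $K+1$. Give each cell of type $i$ one group and the $K$ forks between its posts. Call the remaining $b-1$ forks *connectors*. For every arc of $H$, join all posts of its tail to all forks of its head.

The resulting graph $G$ is acyclic and has $N\le4CK$ inner nodes. Along a path in $G$, forks and posts alternate, and the cells of the posts form a directed path in $H$. Exactly $N$ paths have at most two inner nodes, and we call them *short*. They determine $\mu(z_{i,0}),\mu(y_{i,1}),\mu(z_{i,1}),\dots$ in turn, so $G$ is identifiable.

**Far graphs.** Let $\nu^i$ equal $j$ at $z_{i,j}$, $-j$ at $y_{i,j}$, and zero on the other types. These vectors are orthogonal, and $\|\nu^i\|^2\ge\frac23(bK)^3$. A fork of type $i$ and the post after it contribute $0$ or $-1$ to $x^\top\nu^i$, so $|x^\top\nu^i|\le n_i$. Also $|x|\ge\sum n_i$. By (10), every design has $\sum_i(\nu^i)^\top M\nu^i\le3d$. Consequently
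$$\operatorname{tr}M^{-1}\ge\sum_i\frac{\|\nu^i\|^2}{(\nu^i)^\top M\nu^i}\ge\frac{2(bK)^3W^2}{9d}=\frac29\,\kappa\,2^rC^2K^3.\tag{11}$$

**Colorable graphs.** Let $h=\lceil\log_2b\rceil+1=O(r)$. We mix the $h+2$ designs below with equal weights. Fix $\mu$, and let $\mathcal E$ be the sum of $\mathbb E(\mu^\top x)^2$ over these designs. For a fork $y=y_{i,j}$ put $\delta_y=\mu(z_{i,j})-\mu(z_{i,j-1})$.

1. Choose a uniform short path. This gives $|\mu^\top x|\le\sqrt{N\mathcal E}$ for every short path, and so $|\delta_y|\le2\sqrt{N\mathcal E}$.

2. Draw $\pi$, choose a uniform fork in each of its cells, and let independent fair coins choose between the lower and the upper post. By (9), the variance due to the coins is $\sum_y\delta_y^2/(4K6^r)$, summed over the forks of all cells. So any sum of $\delta_y$ within one cell has absolute value at most $2K\sqrt{6^r\mathcal E}$.

3. For each $j=0,\dots,h-1$, order the cells of each type by their posts and cut them into consecutive blocks of length $2^j$. The $j$-th design proceeds as in item 2, but with one coin per block.

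To analyze item 3, let $\Delta_{\mathcal B}$ be the sum of $\delta_y$ over all forks in the cells of a block $\mathcal B$. Let $\sigma_{\mathcal B}$ be the sum over those forks that were chosen. The coin of $\mathcal B$ contributes $\mathbb E\sigma_{\mathcal B}^2/4$ to the variance. By (9), $\mathbb E\sigma_{\mathcal B}=\Delta_{\mathcal B}/(K6^r)$ and $\Pr(\sigma_{\mathcal B}\ne0)\le3^{-r}$. Cauchy–Schwarz gives $\mathbb E\sigma_{\mathcal B}^2\ge\Delta_{\mathcal B}^2/(K^212^r)$. Summing over the blocks of all levels,
$$\sum_{\mathcal B}\Delta_{\mathcal B}^2\le4K^212^r\mathcal E .$$

The value $\mu(z_{i,j})$ is $\mu(z_{i,0})$ plus a prefix sum of the $\delta_y$. This prefix consists of at most $b-1$ connectors, at most $h$ blocks and part of one cell. The value at a fork is the value of a short path minus the value at a post. So for every node $v$,
$$|\mu_v|\le\bigl(2b\sqrt N+2K\sqrt{6^r}+2K\sqrt{h12^r}\bigr)\sqrt{\mathcal E}.$$
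Since $b^2N\le4K^2$, we get $\mu_v^2=O(h12^rK^2\mathcal E)$.

All paths have at most $2\kappa P=2C/6^r$ inner nodes, so $\mathcal E\le2(h+2)C6^{-r}\mu^\top M\mu$. Hence $(M^{-1})_{vv}=O(h^22^rCK^2)$, and
$$\mathrm{OPT}=O(r^2\,2^rC^2K^3).\tag{12}$$

**The gap.** The bounds (11) and (12) differ by a factor $\Omega(2^{\eta r}/r^2)$, and $G$ is built in time $n_0^{O(r)}$. A large constant $r$ proves the first claim. For the second, take $r=\lceil(\log n_0)^{2/\varepsilon}\rceil$. Then $N$ is quasi-polynomial in $n_0$, and $(\log N)^{1-\varepsilon}=o(r)$. ∎

## 7. Randomness on the edges

Suppose now that the delays are on the links of a directed acyclic network, and that a probe may follow any nonempty directed path between two access points. Discard the links that no probe can use.

**Corollary 14.** *If $N$ links remain, a design within $O((N\log^2N)^{1/3})$ of the optimal error can be computed in deterministic polynomial time.*

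*Proof.* Make each link an inner node, and join consecutive links. Join $s$ to the links that leave an access point, and join the links that enter one to $t$. The probes are exactly the $s$–$t$ paths of this DAG, so Theorem 11 applies. ∎

## 8. Exploration in bandits

The regret bound of Cesa-Bianchi and Lugosi [13] for combinatorial bandits depends on the smallest eigenvalue, on $U$, of $\sum_xp(x)xx^\top$, where $p$ is the exploration distribution. Product distributions were proposed for this criterion in [9] as well. Theorem 10 is a matrix inequality, so it covers this criterion too.

**Corollary 15.** *For the paths of a DAG, this eigenvalue can be maximized within a factor $O((N\log^2N)^{1/3})$ in deterministic polynomial time. The best product distribution can lose a factor $\Omega(N/\log^2N)$.*

*Proof.* Let $c$ indicate the edges leaving $s$, so that $c(x)=1$ and $M(p)=\sum_xp(x)xx^\top$. The function $\lambda_{\min}(Y|_U)$ is concave and Lipschitz on $\mathcal R$. Its maximum is at least $N^{-2N}$, by the proof of Proposition 4. Maximize it within a factor $2$ by the ellipsoid method, and apply Theorem 10.

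In Example 2, the vector $\mu$ from the proof of Theorem 6(b) shows that every product distribution has smallest eigenvalue $O(N^{-2})$. Summing the first inequality of (4) over $v$ shows that the block design has smallest eigenvalue $\Omega(1/(N\log^2N))$. ∎

## 9. Conclusions

Product distributions lose a nearly linear factor in the worst case. An efficiently computable list of paths reduces the loss to $N^{1/3}$ up to logarithms, while a constant factor is impossible unless $\mathrm P=\mathrm{NP}$.

The exact approximability of Problem 1 remains open between the bounds of Theorems 11 and 13. Proposition 12 limits rounding in the matrix order, but it does not exclude a better analysis for the trace criterion alone. Networks with cycles are not covered here. The running time is a polynomial of high degree, and a practical version of Algorithm 1 would be of interest.
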